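# Whitening leaves no blind optimum: K-means against Gaussian nuisance for any number of clusters and subclasses, with a label-free certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

Within-class whitening has been proposed as a repair for subclasses that a linear probe can read but K-means misses. Its guarantee covers the global optimum for two clusters and two equally likely Gaussian subclasses. We treat every number of clusters and every local optimum. If a whitened class has Gaussian nuisance and a single projection with kurtosis below three, no local optimum of K-means is blind to its semantic part. No separation is needed. This covers all common-covariance Gaussian mixtures with affinely independent means and no weight reaching $(3+\sqrt3)/6$, and that constant is sharp for two clusters. For common-covariance mixtures we also prove that every local optimum is globally optimal among clusterings with its confusion matrix. For balanced clusters and subclasses, the chance-adjusted K-means gain, which needs no labels, is a lower bound on the adjusted Rand index. Finally, for any $K\ge3$ equidistant subclasses, balanced whitened K-means returns exactly the Bayes partition at all sufficiently small separations.

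**Keywords** subclass discovery · k-means · whitening · local optima · kurtosis · label-free certificates

## 1 Introduction

Features learned from coarse labels can contain subclasses that clustering does not find. Oban (2026) attributed this to nuisance directions of large variance, which attract the K-means partition. He proposed whitening each coarse class, and monitoring the ratio of its K-means gain to that of a Gaussian. The idea is that once all variances are equal only shape matters, and Gaussian noise should then lose.

His theorem supports this for two clusters and two equally likely subclasses whose means are at most two noise standard deviations apart. It concerns the global optimum. In practice there are more subclasses, their sizes differ, and the algorithm finds a local optimum. Can Gaussian nuisance still capture K-means after whitening? And does a large monitor value say anything about the hidden labels?

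Two obstacles appear beyond two clusters. The problem no longer reduces to one dimension, and we know of no description of the locally optimal K-means partitions of a Gaussian. Whitening also makes the comparison degenerate: tilting a nuisance partition towards the subclasses changes the objective at neither first nor second order. We make three claims.

**No blind optimum.** Every locally optimal quantiser of a Gaussian with one spare dimension has a direction of negative fourth-order response (Lemma 1). The proof does not identify the quantiser. Rotating that direction towards any projection with kurtosis below three improves the objective. Hence no local optimum is blind, for any $K$ (Theorems 1 and 2).

**A certificate.** For balanced clusters and balanced Gaussian subclasses with a common covariance,
$$\mathrm{ARI}\ \ge\ \frac{G-\gamma_K}{K-1-\gamma_K},$$
where $G$ is the whitened gain and $\gamma_K$ is an explicit Gaussian constant (Theorem 4). The means and covariance are arbitrary, and the clustering need not be optimal.

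**Exact optimality.** A local optimum can be beaten only by changing its confusion matrix (Theorem 3). For equidistant subclasses we prove exact Bayes optimality in two regimes (Theorem 5).

One natural statement is not proved here: that the Bayes partition of $K\ge3$ equidistant subclasses beats *all* clusterings at *every* separation. Theorem 5 gives all balanced clusterings at small separation, and all clusterings with evenly spread errors at every separation. All results concern the population objective. Table 1 gives their status.

**Table 1.** Formal results and their status.

| Result | Statement in brief | Status |
|---|---|---|
| Lemma 1 | fourth-order response of Gaussian local optima | new |
| Theorem 1 | no blind local optimum, for every $K$ | new |
| Proposition 1 | the kurtosis condition is sharp for $K=2$ | elementary |
| Theorem 2 | general common-covariance mixtures | new |
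| Lemma 2 | Fernique's functional is concave | known (Chen et al 2026; Liu 2025) |
| Theorem 3 | local optima are global given the confusion matrix | new, uses Lemma 2 |
| Theorem 4 | label-free lower bound on ARI | new, uses Lemma 2 |
| Theorem 5 | Bayes optimality for $K$ equidistant subclasses | new, uses Lemma 2 |

## 2 Related work

**Whitened clustering.** Brubaker and Vempala (2008) gave an affine-invariant algorithm for mixtures with small overlap. Davis et al (2021) proved error rates for the global optimum of whitened K-means at large signal-to-noise ratio. Oban (2026, Theorem 2) is the closest exact result. For spherical mixtures, Chaudhuri et al (2009) analysed two-means without a separation condition, and Mixon et al (2016) conjectured the optimal centroids for symmetric arrangements of means. Qian et al (2022) described the spurious local optima of K-means under separation.

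**Kurtosis.** Peña and Prieto (2001) used extreme-kurtosis projections to find clusters, and the weight threshold $(3+\sqrt3)/6$ is familiar from that literature. What is new here is that the same sign condition governs the K-means objective for every $K$.

**Gaussian partitions.** Tarpey (1998) conjectured that regular simplices are optimal Gaussian quantisers. Gou and Long (2026) proved the three-point case, and Mulgund (2026) settled the case of equal norms. We use neither the conjecture nor these cases. Theorems 3–5 use the concavity theorem of Chen et al (2026), stated below as Lemma 2.

**Certificates.** Meilă (2006) showed that low distortion forces a clustering to be close to the K-means optimum. Liu and Tan (2017) related that optimum to the true components under separation. Theorem 4 compares directly with the hidden labels and is informative as soon as the gain exceeds the Gaussian value.

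## 3 Setting

We work inside one coarse class, with whitened features $X\in\mathbb R^d$, so $\mathbb EX=0$ and $\mathrm{Cov}X=I_d$. A *clustering* $I\in\{1,\dots,K\}$ is a possibly randomised function of $X$. It is *balanced* if it is uniformly distributed. Its gain, and the K-means objective of centres $C=(c_1,\dots,c_K)$, are
$$G(I)=\mathbb E\|\mathbb E[X\mid I]\|^2,\qquad J(C)=\mathbb E\max_i\big(2\langle c_i,X\rangle-\|c_i\|^2\big).$$
The distortion is $d-J(C)$. A *local optimum* is a local maximiser of $J$. Its clustering assigns each point to the nearest centre, with ties going to the lowest index.

Write $G_K=\max J=\max G$. Let $\gamma_K^*$ be its value for a standard Gaussian, which is the same in every dimension at least $K-1$. The whitened monitor is $\rho_K=G_K/\gamma_K^*$.

We use three nested models.

**(A) Gaussian nuisance.** $X=(S,\xi)$, where $\xi$ is standard Gaussian of dimension at least $K$ and independent of $S$. The semantic part $S$ is arbitrary, with finite fourth moments.

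**(B) Common covariance.** The hidden label $Z$ takes $M$ values with weights $\pi_z>0$. The subclasses are Gaussian with one non-singular covariance. After whitening,
$$X=\mu_Z+(I_d-\Lambda)^{1/2}W,\qquad \Lambda=\mathrm{Cov}(\mu_Z)\prec I_d,$$
with $W$ standard Gaussian and independent of $Z$. The semantic space is the range of $\Lambda$. We assume $\dim\ker\Lambda\ge K$, and write $\kappa_{\min}$ for the smallest positive eigenvalue of $\Lambda$.

**(C) Equidistant subclasses.** In addition, $M=K$, the weights are equal, and so are all Mahalanobis distances between means. Then $S=\sqrt\kappa\,U_Z+\sqrt{1-\kappa}\,W$ on $E=\mathbf 1^\perp\subset\mathbb R^K$, where $U_z=\sqrt K(e_z-\mathbf 1/K)$ and $\kappa\in(0,1)$.

The *confusion matrix* is $N_{iz}=P(I=i,Z=z)$, with row sums $p_i$. Put $\chi^2=\sum_{i,z}N_{iz}^2/(p_i\pi_z)-1$, omitting empty clusters. When $I$ and $Z$ are both uniform on $K$ values, the population adjusted Rand index (Hubert and Arabie 1985) is $\mathrm{ARI}=\chi^2/(K-1)$.

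## 4 Theory

### 4.1 No local optimum is blind

**Lemma 1 (Fourth-order response).** *Let $C$ be a local optimum with $K\ge2$ centres for a standard Gaussian $\xi$ of dimension at least $K$, and let $G>0$ be its gain. Put*
$$f(x)=\max_i\big(\langle c_i,x\rangle-\tfrac12\|c_i\|^2\big),\qquad \bar f(x)=\mathbb Ef(x+\xi).$$
*Then $\Delta^2\bar f(0)\le-G/2$. Consequently some unit vector $\theta$ in the span of the centres satisfies*
$$\partial_\theta^4\bar f(0)\le-\frac{3G}{2(K^2-1)}.$$

The proof lifts each centre into an unused dimension, by an amount determined by its squared norm. This acts like a random dilation of the partition. Local optimality bounds the response to that dilation by the variance of the squared norms, and the Gaussian Poincaré inequality bounds that variance by the gain.

**Theorem 1 (No blind optimum).** *In model (A), with any $K\ge2$, suppose that $\mathbb E\langle v,S\rangle^4<3$ for some unit vector $v$. Then no local optimum has a clustering independent of $S$. In particular $\rho_K>1$.*

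Some condition on shape is necessary.

**Proposition 1 (Sharpness).** *In model (A) with $K=2$, suppose that $\mathbb E\langle v,S\rangle^4>3$ for every unit $v$. Then the centres $\pm\sqrt{2/\pi}\,\theta$ form a local optimum for every unit nuisance vector $\theta$.*

### 4.2 Any number of subclasses

Independence from $Z$ is weaker than independence from $S$, but it can also be excluded.

**Theorem 2 (Mixtures).** *In model (B), with any $K,M\ge2$, suppose that the means are affinely independent.*

*(i) If $\max_z\pi_z<(3+\sqrt3)/6\approx0.789$, no local optimum has a clustering independent of $Z$. For $K=M=2$ this fails whenever $\max_z\pi_z>(3+\sqrt3)/6$.*

*(ii) If $\max_z\pi_z\le2/3$, then*
$$G_K-\gamma_K^*\ \ge\ \frac{1}{17K^2}\min\Big\{\kappa_{\min},\frac1{24K^2}\Big\}^2 .$$

The number of clusters need not equal the number of subclasses. The bound in (ii) is small, but it is polynomial in $K$ and does not depend on the dimension.

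### 4.3 Local optima are global given their confusion matrix

For a $K\times K$ covariance matrix $\Gamma$ and a probability vector $p$, Fernique's functional is
$$\Omega(\Gamma;p)=\sup\mathbb E\,Y_I,$$
where the supremum is over all couplings of $Y\sim\mathcal N(0,\Gamma)$ and $I\sim p$.

**Lemma 2 (Known).** *$\Omega(\Gamma;p)$ is concave in $\Gamma\succeq0$.*

Chen et al (2026) prove that, when a finite group acts transitively on a finite index set, $\mathbb E\log\sum_ie^{Y_i}$ is concave on the invariant covariances. Rescaling gives the same for $\mathbb E\max_iY_i$. For rational $p$, Liu's tensorisation principle (Liu 2025; van Handel 2025, Proposition 3.1) expresses $\Omega(\Gamma;p)$ as a limit of such expected maxima, with covariances linear in $\Gamma$. Continuity in $p$ (van Handel 2025, Lemma 4.1) gives the lemma. See also the direct argument in arXiv:2612.31389, Appendix E.

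**Theorem 3 (Local to global).** *In model (B), let $I$ be the clustering of a local optimum. Every clustering $I'$ with the same confusion matrix satisfies $G(I')\le G(I)$.*

So two local optima can have different values only if they distribute the subclasses differently.

### 4.4 A label-free certificate

Let $m_K$ be the expected maximum of $K$ independent standard normals, and put
$$\gamma_K=\frac{K}{K-1}\,m_K^2 .$$
This is the gain of the regular-simplex partition of a standard Gaussian. For example, $\gamma_2=2/\pi$, $\gamma_3\approx1.07$ and $\gamma_5\approx1.69$.

**Theorem 4 (The gain certifies agreement).** *In model (B), every clustering satisfies $\chi^2\ge G(I)-\gamma_K^*$. If $M=K$, the weights are equal and $I$ is balanced, then*
$$\mathrm{ARI}\ \ge\ \frac{G(I)-\gamma_K}{K-1-\gamma_K}.$$

No affine bound is better anywhere on $[\gamma_K,K-1]$. A simplex partition of the nuisance has gain $\gamma_K$ and ARI zero. In model (C), the Bayes partition approaches gain $K-1$ and ARI one as $\kappa\to1$.

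The theorem also turns decodability into clusterability. The least-squares probe for the one-hot label has $R^2=\mathrm{tr}\Lambda/(K-1)$. Sampling $I$ from the posterior of $Z$ gives a balanced clustering with gain $\mathrm{tr}\Lambda$. Hence every optimal balanced clustering satisfies
$$\mathrm{ARI}\ge\frac{R^2-R_0^2}{1-R_0^2},\qquad R_0^2=\frac{\gamma_K}{K-1}\sim\frac{2\log K}{K}.$$

### 4.5 Exact Bayes optimality

Call a clustering *even* if $P(I=z\mid Z=z)$ has the same value, at least $1/K$, for all $z$, and all wrong labels are equally likely. In model (C), let $g(\kappa)$ be the gain of the Bayes partition $\arg\max_iS_i$.

**Theorem 5 (Equidistant subclasses).** *Consider model (C).*

*(i) For all $K\ge2$ and $\kappa\in(0,1)$, we have $g(\kappa)>\gamma_K$. Let the nuisance have variance $\lambda>0$, so that $\lambda=1$ is whitening. If $\lambda<g(\kappa)/\gamma_K$, the Bayes partition is the unique optimal even clustering. If $\lambda>g(\kappa)/\gamma_K$, every optimal even clustering is independent of $Z$.*

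*(ii) For every $K\ge3$ there is $\kappa_0>0$ such that, for $\kappa<\kappa_0$ and $\lambda=1$, the Bayes partition is the unique optimal balanced clustering, up to relabelling.*

For $K=2$, the ratio $g(\kappa)/\gamma_K$ is the crossover dose of Oban (2026, Corollary 1).

## 5 Discussion

**What whitening guarantees.** Under the kurtosis condition, Gaussian nuisance cannot hold a K-means partition on its own. A local optimum can still be poor, for instance by merging two subclasses and splitting a third. Theorem 4 is the complementary tool, because it certifies the partition that was actually found.

**Flatness.** The improving direction in Theorem 1 appears only at third or fourth order. A blind partition can therefore be a fixed point of Lloyd's algorithm without being a local optimum. We give no bound on escape time or sample size.

**Scope.** The nuisance must be Gaussian and have at least $K$ dimensions. Theorem 1 puts no model on the semantic part, whereas Theorems 2–5 need a common covariance.

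## 6 Conclusion

After whitening, one projection with kurtosis below three is enough to remove every blind local optimum of K-means, whatever the number of clusters. For common-covariance subclasses, gain above the Gaussian value proves dependence on the hidden labels, and in the balanced case it bounds the adjusted Rand index from below.

## Appendix A. Proofs

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $q=\varphi/\Phi$. The symbol $\zeta$ denotes an independent standard normal variable, and $\Pi$ the projection of $\mathbb R^K$ onto $E=\mathbf 1^\perp$.

### A.1 Three lemmas

**Lemma A.1.** *At a local optimum in model (A), every cell has positive mass and every centre is the mean of its cell. Moreover, some unit nuisance vector $e$ is orthogonal to all centres.*

*Proof.* We have $J(C')\ge\mathbb E(2\langle c'_I,X\rangle-\|c'_I\|^2)$, with equality at $C$. So the centre of each cell of positive mass is its mean. Then $\sum p_ic_i=0$, the nuisance parts of the centres span at most $K-1$ dimensions, and $e$ exists.

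Suppose a cell is null, and move its centre by $te$ with $t>0$. Almost surely this does not lower the maximum, and it raises the maximum when $\langle e,\xi\rangle$ is large. This contradicts local optimality. ■

In particular the centres are distinct, and $J(C)=G(I)>0$.

**Lemma A.2.** *Let $F$ be the sum of a Lipschitz function and a bounded function on $\mathbb R$, and put $\bar F(x)=\mathbb EF(x+\zeta)$. If $V$ has mean zero, variance one and a finite fourth moment, then*
$$\mathbb EF\big(\sqrt{1-t^2}\,\zeta+tV\big)=\bar F(0)+\frac{t^3}{6}\,\mathbb EV^3\,\bar F'''(0)+\frac{t^4}{24}(\mathbb EV^4-3)\bar F''''(0)+o(t^4).$$

*Proof.* For fixed $x$, Mehler's formula gives
$$\mathbb EF\big(\sqrt{1-t^2}\,\zeta+tx\big)=\sum_{n\ge0}\frac{t^n}{n!}\bar F^{(n)}(0)\,\mathrm{He}_n(x).\tag{1}$$
For $|t|\le1/2$, the first four $t$-derivatives of the left side are $O(1+x^4)$. We may therefore put $x=V$ and differentiate four times under the expectation. ■

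For the third lemma, let $W_1,\dots,W_K$ be independent standard normals, and let $r$ be the density of $R=\max_{j\ge2}W_j-W_1$. For $a\in[0,\infty]$ put
$$n(a)=P(R\le a),\quad \omega(a)=\int_a^\infty x\,r(x)\,dx,\quad u(a)=\frac{Kn(a)-1}{\sqrt{K-1}},\quad b(a)=\sqrt{\frac K{K-1}}\,\omega(a).$$
The index $I_a=\arg\max_i(ae_1+W)_i$ equals 1 with probability $n(a)$, and $\mathbb EW_{I_a}=\omega(a)$. Thus $\omega(0)=m_K$ and $b(0)^2=\gamma_K$.

**Lemma A.3.** *Let $Z$ be uniform on $K$ values and independent of a standard Gaussian vector $Y$. Let $I$ be coupled arbitrarily with $(Z,Y)$, with an even confusion matrix of accuracy $n(a)$. Then $\mathbb E\|\mathbb E[Y\mid I]\|^2\le b(a)^2$. In particular, every uniformly distributed $I$ satisfies $\mathbb E\|\mathbb E[Y\mid I]\|^2\le\gamma_K$.*

*Proof.* Let $p^z$ be the law of $I$ given $Z=z$, and let $\Gamma$ be the Gram matrix of the vectors $\mathbb E[Y\mid I=i]$. Then
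$$\mathbb E\|\mathbb E[Y\mid I]\|^2\le\frac2K\sum_z\Omega(\Gamma;p^z)-\frac{\mathrm{tr}\,\Gamma}K .$$
The right side is permutation invariant, and it is concave by Lemma 2. Averaging over permutations, we may replace $\Gamma$ by $\tau^2\Pi+\beta\mathbf 1\mathbf 1^\top$ with $\tau,\beta\ge0$.

Adding a common centred variable to all coordinates does not change $\Omega$, and $I_a$ is an optimal coupling for its own law. Hence $\Omega(\Gamma;p^z)=\tau\omega(a)$. The right side is then at most $2\tau\omega(a)-\tau^2(K-1)/K\le b(a)^2$. For the last claim, take $Z$ independent of $(I,Y)$. ■

### A.2 Lemma 1

Put $h_i=\|c_i\|^2/2$ and $\bar h=\mathbb Eh_I$, and define
$$\psi(s)=\mathbb E\max_i(\langle c_i,\xi\rangle-sh_i).$$
This function is Lipschitz on $\mathbb R$. For $s>0$ it equals $sA(1/s)$, where $A(\sigma)=\mathbb Ef(\sigma\xi)$ is smooth.

*Step 1 (dilation).* The heat equation gives $A'(1)=\Delta\bar f(0)$ and $A''(1)=\Delta\bar f(0)+\Delta^2\bar f(0)$. By Lemma A.1, $A'(1)=\mathbb E\langle c_I,\xi\rangle=G$. Since $\psi''(1)=A''(1)$,
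$$\Delta^2\bar f(0)=\psi''(1)-G.\tag{2}$$

*Step 2 (lifting).* Take $e$ from Lemma A.1. The variable $\xi_e=\langle e,\xi\rangle$ is independent of all $\langle c_i,\xi\rangle$. Let $C_t$ have centres $c_i+t(h_i-\bar h)e$. Half the score of its $i$th centre is
$$\big[\langle c_i,\xi\rangle-(1-t\xi_e)h_i\big]-t\bar h\,\xi_e-\tfrac12t^2(h_i-\bar h)^2 .$$
Evaluate this at the index that maximises the bracket. That index tends to $I$ almost surely as $t\to0$, so
$$\tfrac12J(C_t)\ge\mathbb E\psi(1-t\xi_e)-\tfrac12t^2\mathrm{Var}(h_I)+o(t^2)=\tfrac12J(C)+\tfrac12t^2\big(\psi''(1)-\mathrm{Var}(h_I)\big)+o(t^2).$$
Local optimality gives $\psi''(1)\le\mathrm{Var}(h_I)$.

*Step 3 (Poincaré).* The centres are cell means, so $\mathbb E[f(\xi)\mid I]=h_I$ and $\mathbb E\nabla f(\xi)=\mathbb Ec_I=0$. The second identity says that $f$ has no Hermite component of degree one, which improves the Poincaré constant to $1/2$. Therefore
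$$\mathrm{Var}(h_I)\le\mathrm{Var}f(\xi)\le\tfrac12\mathbb E\|\nabla f(\xi)\|^2=G/2 .$$
Together with (2), this proves $\Delta^2\bar f(0)\le-G/2$.

The centres span a space of dimension $k\le K-1$, and $f$ depends only on that space. The average of $\partial^4_\theta\bar f(0)$ over its unit sphere is $3\Delta^2\bar f(0)/(k(k+2))$. Since $k(k+2)\le K^2-1$, the second claim follows. ■

### A.3 Theorem 1 and Proposition 1

*Theorem 1.* Suppose the clustering of a local optimum $C$ is independent of $S$. By Lemma A.1 all centres lie in the nuisance space, so $C$ is also a local optimum for $\xi$. Take $\theta$ from Lemma 1.

Rotate all centres in the plane of $\theta$ and $v$, sending $\theta$ to $\sqrt{1-t^2}\,\theta+tv$. Norms are preserved, so the rotated centres $C^t$ satisfy
$$J(C^t)=2\,\mathbb EF\big(\sqrt{1-t^2}\,\zeta+t\langle v,S\rangle\big),\qquad F(x)=\mathbb E[f(\xi)\mid\langle\theta,\xi\rangle=x].\tag{3}$$
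Here $F$ is Lipschitz and $\bar F''''(0)=\partial_\theta^4\bar f(0)<0$. By Lemma A.2,
$$\tfrac12\big(J(C^t)+J(C^{-t})\big)-J(C)=\frac{t^4}{12}\big(\mathbb E\langle v,S\rangle^4-3\big)\bar F''''(0)+o(t^4).$$
This is positive for small $t\ne0$, a contradiction.

Finally, an optimal Gaussian quantiser placed in the nuisance space has gain $\gamma_K^*$ and is independent of $S$. It cannot be optimal, so $G_K>\gamma_K^*$. ■

*Proposition 1.* Centres near $\pm\sqrt{2/\pi}\,\theta$ split $Y=\sqrt{1-t^2}\,\zeta+t\langle v,S\rangle$ at a threshold $s$, for some unit $v$ and small $t,s$. Their objective is at most the gain of that split.

Since $X$ is isotropic, projecting the centres onto the normal of the split can only increase $J$: their orthogonal components coincide, and this common component only adds to the distortion. So it suffices to bound the one-dimensional gain
$$\frac{\mathbb E[Y;Y>s]^2}{P(Y>s)P(Y\le s)} .$$
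Apply Lemma A.2 to $x\mathbf 1_{x>s}$ and $\mathbf 1_{x>s}$. Uniformly in $v$, this gain equals
$$\frac2\pi\Big[1-\Big(1-\frac2\pi\Big)s^2-\frac{\mathbb E\langle v,S\rangle^4-3}{12}\,t^4\Big]+O(|s||t|^3)+o(s^2+t^4).$$
The excess kurtosis is bounded away from zero on the unit sphere. So the gain is at most $2/\pi$ for small $s$ and $t$. ■

### A.4 Theorem 2

*(i) Independence from $Z$ forces nuisance centres.* Suppose the clustering $I$ of a local optimum is independent of $Z$. Let $v$ be a unit eigenvector of $\Lambda$ with eigenvalue $\kappa>0$, and put $x_i=\langle c_i,v\rangle$. Write
$$\langle v,X\rangle=\langle v,\mu_Z\rangle+\sqrt{1-\kappa}\,\zeta,$$
where $\zeta$ is independent of $Z$ and of the coordinates orthogonal to $v$.

Rotate the centres so that $v$ goes to $\sqrt{1-t^2}\,v+te$, with $e$ from Lemma A.1. In law, this replaces the coordinate $\langle v,X\rangle$ by
$$\sqrt{1-t^2}\,\langle v,\mu_Z\rangle+\sqrt{1-\kappa+\kappa t^2}\,\zeta .$$
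Keep the old assignment $I$. By independence, $\mathbb E[x_I\langle v,\mu_Z\rangle]=0$. The centroid condition then gives $\sqrt{1-\kappa}\,\mathbb E[x_I\zeta]=\mathbb Ex_I^2$. Hence $J$ increases strictly unless every $x_i$ is zero. So all centres lie in the nuisance space, and $I$ is independent of $S$.

*A projection with kurtosis below three.* Let $B$ be a non-empty proper set of subclasses, of total weight $\pi_B$, and let $V$ be the standardised indicator of $Z\in B$. By affine independence, some unit semantic vector $v$ satisfies
$$\langle v,X\rangle=\sqrt{\kappa_v}\,V+\sqrt{1-\kappa_v}\,\zeta,\qquad\kappa_v=\langle v,\Lambda v\rangle\ge\kappa_{\min}.$$
Its excess kurtosis is $\kappa_v^2\big(1/(\pi_B(1-\pi_B))-6\big)$. This is negative exactly when $1-\pi^*<\pi_B<\pi^*$, where $\pi^*=(3+\sqrt3)/6$.

Such a set exists when all weights are below $\pi^*$. If some weight exceeds $1-\pi^*$, take that subclass. Otherwise add subclasses until their total first exceeds $1-\pi^*$. Theorem 1 now gives a contradiction. If $M=2$ and one weight exceeds $\pi^*$, the excess kurtosis is positive and Proposition 1 applies.

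*(ii)* Choose $B$ in the same way with $\pi_B\in[1/3,2/3]$. Then $V^2\le2$ and $\mathbb EV^4-3\le-3/2$. Start from an optimal Gaussian quantiser. Apply (3) with $t=\pm s/\sqrt{\kappa_v}$, where $s^2=\min\{\kappa_{\min},1/(24K^2)\}$. The argument of $F$ has the law of $\sqrt{1-s^2}\,\zeta\pm sV$. Use (1) and average over the sign, so that only even terms remain.

Since $\gamma_K^*\ge2/\pi$, Lemma 1 gives $\bar F''''(0)\le-3/(\pi K^2)$. The term $n=4$ is therefore at least $0.059\,s^4/K^2$.

For the remaining terms, put $F_n=\bar F^{(n)}(0)/\sqrt{n!}$. Then
$$\sum_n nF_n^2=\mathbb EF'(\zeta)^2\le\mathbb E\langle c_I,\theta\rangle^2\le1 .$$
Also $|\mathrm{He}_n(x)|\le\sqrt{n!}\,e^{x^2/4}$ (Indritz 1961). By Cauchy–Schwarz, the even terms with $n\ge6$ total at most
$$\frac{e^{1/2}s^6}{\sqrt{6(1-s^4)}}\le0.68\,s^6\le\frac{0.029\,s^4}{K^2}$$
in absolute value. Hence $G_K-\gamma_K^*\ge0.06\,s^4/K^2\ge s^4/(17K^2)$. ■

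### A.5 Theorem 3

Write the matrix of centres as $C=(x,y)$, with semantic part $x$ and nuisance part $y$. Given $Z$, the scores $CX$ have covariance
$$\Gamma(C)=xDx^\top+yy^\top,$$
where $D$ is the restriction of $I_d-\Lambda$ to the semantic space. Fix the confusion matrix $N$ of $I$, let $P=\mathrm{diag}(p)$, and define
$$Q(x,\Gamma)=2\sum_{i,z}N_{iz}\langle x_i,\mu_z\rangle+2\sum_z\pi_z\,\Omega(\Gamma;N_{\cdot z}/\pi_z)-\mathrm{tr}\,P(\Gamma+x\Lambda x^\top).$$
By Lemma 2, $Q$ is concave on the convex set $\{\Gamma\succeq xDx^\top\}$.

By construction, $Q(x,\Gamma(C))$ is the supremum of $\mathbb E(2\langle c_L,X\rangle-\|c_L\|^2)$ over all indices $L$ coupled with $(X,Z)$ that have confusion matrix $N$. This has three consequences:

- $Q(x,\Gamma(C))\le J(C)$ for every $C$.
- At the local optimum $C_0$, both sides equal $G(I)$.
- At the centroids $C_1$ of $I'$, we have $Q\ge G(I')$.

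Let $(x_t,\Gamma_t)$ be the segment from $(x_0,\Gamma(C_0))$ to $(x_1,\Gamma(C_1))$. The nuisance has dimension at least $K$, so $y_0=(y_0y_0^\top)^{1/2}O$ for some $O$ with orthonormal rows. The centres
$$C_t=\big(x_t,\ (\Gamma_t-x_tDx_t^\top)^{1/2}O\big)$$
tend to $C_0$ as $t\to0$ and satisfy $\Gamma(C_t)=\Gamma_t$. For small $t>0$, therefore,
$$G(I)\ge J(C_t)\ge Q(x_t,\Gamma_t)\ge(1-t)G(I)+tG(I').\qquad■$$

### A.6 Theorem 4

Let $U\in\mathbb R^{M-1}$ list an orthonormal basis of the centred functions of $Z$. Then $\mathbb E\|\mathbb E[U\mid I]\|^2=\chi^2$. Also $\mu_Z=BU$ for a matrix $B$ with $BB^\top=\Lambda$. So $X$ is the image of $(U,W)$ under the matrix $[B,\ (I_d-\Lambda)^{1/2}]$, whose rows are orthonormal. It follows that
$$G(I)\le\chi^2+\mathbb E\|\mathbb E[W\mid I]\|^2 .\tag{4}$$
The last term is at most $\gamma_K^*$, which proves the first claim.

In the balanced case take $U=U_Z$ as in model (C). Realise $Z$ as $\arg\max_iY_i$ for a standard Gaussian $Y\in\mathbb R^K$, drawn conditionally independently of $(W,I)$ given $Z$. Then $(Y,W)$ is standard Gaussian, and
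$$\mathbb E[Y\mid Z,I]=\sqrt{\gamma_K/(K-1)}\;U_Z .$$
Lemma A.3, applied to $(Y,W)$, gives
$$\frac{\gamma_K}{K-1}\chi^2+\mathbb E\|\mathbb E[W\mid I]\|^2\le\gamma_K .$$
Combine this with (4) and $\chi^2=(K-1)\mathrm{ARI}$ to obtain $G(I)\le\gamma_K+(K-1-\gamma_K)\mathrm{ARI}$. ■

### A.7 Theorem 5(i)

*Step 1: $r/\omega$ is non-decreasing on $[0,\infty)$.* Put
$$L(a)=\int\varphi(x-a)\varphi(x)\Phi(x)^{K-2}dx,\qquad L_*(a)=\int\varphi(x)^2\Phi(x-a)\Phi(x)^{K-3}dx .$$
Then $r=(K-1)L$. Gaussian integration by parts in $\omega=\mathbb EW_{I_a}$ gives $\omega=2(K-1)L+(K-1)(K-2)L_*$. Thus
$$\omega/r=2+(K-2)L_*/L,$$
and in particular $\omega(0)=Kr(0)$.

The ratio $L/L_*$ is the mean of
$$\frac{q(x-a)}{q(x)}=\exp\int_{x-a}^x\big(t+q(t)\big)\,dt$$
under the density proportional to the integrand of $L_*$. The function $t+q(t)$ is positive and increasing, so the displayed quantity increases in $x$ and in $a$. The density increases with $a$ in likelihood-ratio order, because $\Phi$ is log-concave. Hence $L/L_*$ is non-decreasing.

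*Step 2: $b^2$ is a strictly convex function of $u^2$.* We have $b'/u'=-a/\sqrt K$, so
$$\frac{d(b^2)}{d(u^2)}=-\sigma(a),\qquad\sigma(a)=\frac{a\,\omega(a)}{K\int_0^ar},\qquad\sigma(0^+)=1 .$$
Put $y=a^2r(a)/\omega(a)$. For $0\le t\le a$, Step 1 and $\omega'(t)=-tr(t)$ give
$$r(t)/r(a)\le\omega(t)/\omega(a)\le e^{y/2}.$$
Therefore
$$a(\log\sigma)'=1-y-\frac{a\,r(a)}{\int_0^ar}\le1-y-e^{-y/2}<0 .$$
This proves strict convexity. It also gives $u^2+b^2>\gamma_K$ for $a>0$.

*Step 3: the Bayes value.* Since $b'/u'=-a/\sqrt K$, the function $\sqrt\kappa\,u+\sqrt{1-\kappa}\,b$ has its unique maximum at $a^*=\sqrt{K\kappa/(1-\kappa)}$. The Bayes partition has accuracy $n(a^*)$. For it, $\mathbb E[U_Z\mid I]$ and $\mathbb E[W\mid I]$ are positive multiples of $U_I$, with norms $u(a^*)$ and $b(a^*)$. Hence
$$g(\kappa)=\max_a\big(\sqrt\kappa\,u+\sqrt{1-\kappa}\,b\big)^2 .$$
Choosing $a$ with $u/b=\sqrt{\kappa/(1-\kappa)}$ gives $g(\kappa)\ge u^2+b^2>\gamma_K$.

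*Step 4: optimisation.* Take an even clustering of accuracy $n(a)$, and put $w^2=\mathbb E\|\mathbb E[W\mid I]\|^2$. It has $\chi^2=u(a)^2$. Lemma A.3 and the triangle inequality give $w\le b(a)$ and
$$G(I)\le H(a,w):=\big(\sqrt\kappa\,u+\sqrt{1-\kappa}\,w\big)^2+\lambda(b^2-w^2).$$
Maximise $H$ over the compact set $0\le a\le\infty$, $0\le w\le b(a)$.

A maximiser cannot have both $a>0$ and $w<b(a)$. Otherwise we could vary $a$ with $w/u$ fixed, and $H$ would be strictly convex in $u^2$ by Step 2. On $a=0$ we have $H\le\max(1-\kappa,\lambda)\gamma_K$. On $w=b$ we have $H\le g(\kappa)$, with equality only at $a^*$.

If $\lambda\gamma_K<g(\kappa)$, an optimal even clustering thus has the Bayes accuracy, so it is the Bayes partition almost surely. If $\lambda\gamma_K>g(\kappa)$, a simplex partition of the nuisance attains the maximum $\lambda\gamma_K$, and every optimum has $a=0$. ■

### A.8 Theorem 5(ii)

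Write $\Omega(\Gamma)$ for Fernique's functional at the uniform law. For $h\in\mathbb R^K$ and standard Gaussian $W\in\mathbb R^K$, put
$$\Psi(h)=\mathbb E\max_i(h_i+W_i)=\int\Big(\mathbf 1_{t>0}-\prod_i\Phi(t-h_i)\Big)dt .$$
By Kantorovich duality, $\Omega(\Gamma)=\min_{h\in E}\mathbb E\max_i(h_i+Y_i)$ with $Y\sim\mathcal N(0,\Gamma)$. It depends only on $\Pi\Gamma\Pi$. The Hessian $\nabla^2\Psi(0)$ is positive definite on $E$, so $\Omega$ is smooth near $\Pi$.

*Step 1: the Hessian of $\Omega$ at $\Pi$ is negative definite on symmetric forms on $E$.* Under permutations these forms split into inequivalent irreducible parts, which the Hessian does not couple. We represent the three parts by perturbations $I_K+s\Theta$. Any smooth path $h(s)\in E$ with $h(0)=0$ gives an upper bound on the second derivative.

(a) For $\Theta=I_K$, we have $\Omega=m_K\sqrt{1+s}$.

(b) For $\Theta=\mathrm{diag}(\delta)$ with $\sum\delta_i=0$, take $h_i=-s\eta\delta_i/2$. Differentiating $\prod_i\Phi\big((t-h_i)/\sqrt{1+s\delta_i}\big)$ twice gives the second derivative
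$$\frac{\|\delta\|^2}4\int\Phi^K\big[-q'(t)(t-\eta)^2-q(t)(3t-2\eta)\big]dt .$$
After integration by parts this equals
$$\frac{\|\delta\|^2}4\int\varphi^2\Phi^{K-2}\big[K(t-\eta)^2-(K-1)\big]dt .$$
The logarithm of $\varphi^2\Phi^{K-2}$ has second derivative at most $-2$. The corresponding probability density therefore has variance at most $1/2$ (Brascamp and Lieb 1976). With $\eta$ equal to its mean, the integral is negative for $K\ge3$.

(c) For $\Theta$ with zero diagonal and zero row sums, take $h=0$. The second derivative is
$$\tfrac14\Big(\sum_{i,j}\Theta_{ij}\partial_i\partial_j\Big)^2\Psi(0)=-\tfrac12\|\Theta\|_F^2\int\Phi^K(q')^2\,dt<0 .$$
The equality is the polynomial identity $\mathbb E(\sum\Theta_{ij}V_iV_j)^2=2\|\Theta\|_F^2(\mathrm{Var}V_1)^2$ for i.i.d. variables $V_i$, with the first two moments replaced by $\Phi'/\Phi$ and $\Phi''/\Phi$.

By homogeneity and Lemma 2, the function $J_0(\Gamma)=2\Omega(\Gamma)-\mathrm{tr}\,\Gamma/K$ has a unique, non-degenerate maximum among covariances on $E$. It is attained at a positive multiple $\Gamma_0$ of $\Pi$.

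*Step 2: expansion.* The centroids of an optimal balanced clustering sum to zero, satisfy $\|C\|_F^2\le Kd$, and maximise
$$J_\varepsilon(C)=2\min_{h\in E}\mathbb E\max_i(h+CX)_i-\|C\|_F^2/K,\qquad\varepsilon=\sqrt\kappa .$$
Write $C=\Gamma^{1/2}O$, where $O:\mathbb R^d\to E$ satisfies $OO^\top=\mathrm{id}_E$. As $\varepsilon\to0$, $J_\varepsilon$ converges to $J_0(\Gamma)$ uniformly on bounded sets. So the maximising $\Gamma$ tend to $\Gamma_0$.

The vector $X$ has the law of $\varepsilon(U_Z,\xi)+\sqrt{1-\varepsilon^2}\,Y$, where $Y$ is an independent standard Gaussian and $(U_Z,\xi)$ is isotropic. Hence the expectation above is smooth in $(h,\Gamma,O,\varepsilon)$ near $\Gamma_0$. By the multivariate form of (1), its terms of orders one and two in $\varepsilon$ vanish.

Eliminate $h$ and then $\Gamma$ with the implicit function theorem, using Step 1. The reduced objective is
$$\gamma_K+\varepsilon^3k(O,\varepsilon),$$
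with $k$ smooth. The function $k(O,0)$ is a positive multiple of $\langle\nabla^3\Psi(0),O^{\otimes3}T\rangle$, where $T=\sum_z(\Pi e_z)^{\otimes3}$.

By permutation invariance, $\nabla^3\Psi(0)$ is a multiple of $T$. The multiple is positive, because $T_{111}>0$ and $\partial_1^3\Psi(0)=(K-1)\int t\,\varphi^2\Phi^{K-2}\,dt>0$ for $K\ge3$. Regard $E$ as the semantic subspace of $\mathbb R^d$. Then $k(O,0)$ is a positive multiple of
$$\|T\|^2-\tfrac12\big\|(O^\top)^{\otimes3}T-T\big\|^2 .\tag{5}$$

*Step 3: rigidity.* The maximisers of (5) satisfy $(O^\top)^{\otimes3}T=T$. So $O^\top$ maps $E$ onto itself and preserves $\sum_ix_i^3$. On the unit sphere of $E$, a critical point of this cubic has only two distinct coordinate values. Comparing these points shows that the maximisers are the normalised vectors $\Pi e_z$. Hence $O$ is a permutation.

These maxima are non-degenerate. The map $O\mapsto(O^\top)^{\otimes3}T$ is equivariant under the transitive action of the orthogonal group of $\mathbb R^d$, so it has constant rank. Its fibres are finite, so it is an immersion.

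For small $\varepsilon>0$, every maximiser of $k(\cdot,\varepsilon)$ is therefore the unique critical point near some permutation. Relabel so that this permutation is the identity. The objective is invariant under $\xi\mapsto-\xi$, and under simultaneous permutation of the clusters and the semantic coordinates. By uniqueness, these symmetries fix the maximising pair $(\Gamma,O)$.

Thus $O$ is the projection onto the semantic space, and $\Gamma$ is a multiple of $\Pi$. The centroids are a common positive multiple of $U_1,\dots,U_K$. The Bayes partition is balanced and is almost surely the unique pointwise maximiser of $\langle c_I,X\rangle$. It is therefore the optimal clustering. ■
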